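\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Live}{\mathsf{Live}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\Rest}{\mathsf{Rest}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Constant Precision in Inequalities for Plain Kolmogorov Complexity Is $\Sigma_2$-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Constant Precision Is $\Sigma_2$-Hard}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
By symmetry of information, every Shannon-type inequality holds for plain Kolmogorov complexity with a logarithmic error. For some of these inequalities the error is in fact bounded by a constant. We show that the problem of recognizing them is $\Sigma_2$-hard, when the number of strings is part of the input. From an index of a recursively enumerable set we compute a Shannon-type inequality that has constant error if the set is finite, and has error $\Omega(\log n)$ for infinitely many $n$ otherwise. Validity with logarithmic error is known to be $\Pi_1$-complete. Thus constant precision is strictly harder, and it remains undecidable given an oracle for all entropy inequalities. We also show that if the complexities in a valid entropy inequality are within $D\geq 2$ of fixed positive integer multiples of one number, then the inequality holds for them with error $O(\log D)$.
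\end{abstract}

\section{Introduction}

The elementary laws of Shannon entropy are sums of instances of the basic inequality
\[
H(X,Y,Z)+H(Z)\leq H(X,Z)+H(Y,Z).
\]
For plain Kolmogorov complexity and strings of length at most $n$, the symmetry-of-information theorem of Kolmogorov and Levin~\cite{ZL} gives
\[
C(x,y,z)+C(z)\leq C(x,z)+C(y,z)+O(\log n).
\]
Every sum of basic inequalities inherits this error term, but not every sum needs it. For example, $C(x,y)\leq C(x)+C(y)$ fails by about $\log n$ when $x$ and $y$ are obtained by cutting a random $n$-bit string at a random place. On the other hand, $C(x,y)\leq C(x)+2C(y)+O(1)$ holds for all strings. Which inequalities need the logarithm?

For symmetry of information itself, the source of the error is well understood. Zimand~\cite{Zim} bounds it using the complexities of the complexities of the strings. He deduces that it is constant for random strings of equal length, one of which is random given the other. Bauwens and Shen~\cite{BS} obtain a formula for $C(x,y)$ with constant error by placing a complexity in the conditions.

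For general linear inequalities, the existing theory has logarithmic precision. Hammer, Romashchenko, Shen and Vereshchagin~\cite{HRSV} proved that an inequality holds for complexity with error $O(\log n)$ exactly when it holds for entropy. This is a $\Pi_1$ property~\cite{AKNS}. Following undecidability results for conditional inequalities~\cite{Li,KY} and for limits of entropy functions~\cite{Yas}, it was recently proved to be $\Pi_1$-complete~\cite{U1,U2}; see also~\cite{U3}.

One might hope for a similar reduction of constant precision to questions about entropy inequalities. We show that there is none, even for sums of basic inequalities, whose validity with logarithmic error is not in doubt.

A \emph{form} is an expression $\Phi(x)=\sum_J c_J\,C(x_J)$. Here $x=(x_1,\ldots,x_k)$ is a tuple of strings, $J$ ranges over nonempty subsets of $\{1,\ldots,k\}$, $x_J$ is the corresponding subtuple, and the $c_J$ are integers. A form is of \emph{Shannon type} if it is a sum of forms
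\[
C(x_{I})+C(x_{J})-C(x_{I\cup J})-C(x_{I\cap J}),
\]
where a term with an empty index set is omitted. Let $W_e$ be the $e$-th recursively enumerable set.

\begin{theorem}[Main Theorem]\label{t:main}
There is an algorithm that on input $e$ produces a form $\Phi_e$ of Shannon type with the following properties.
\begin{itemize}
\item[(a)] If $W_e$ is finite, then $\Phi_e(x)\geq -O(1)$ for all tuples $x$.
\item[(b)] If $W_e$ is infinite, then there is $\varepsilon>0$ such that, for infinitely many $n$, some tuple $x$ of strings of length at most $n$ has $\Phi_e(x)\leq-\varepsilon\log n$.
\end{itemize}
The number of strings and the constants depend on $e$.
\end{theorem}

\begin{corollary}\label{c:main}
The set of Shannon-type forms that are bounded from below is $\Sigma_2$-hard. It is neither enumerable nor co-enumerable, and it cannot be decided with an oracle for the halting problem or for the valid linear entropy inequalities. Moreover, no function $f$ computable with the halting oracle satisfies $\inf_x\Phi_e(x)\geq -f(e)$ whenever the infimum is finite.
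\end{corollary}

Indeed, $\{e\mid W_e\mbox{ is finite}\}$ is $\Sigma_2$-complete~\cite{Soa}, and therefore not $\Pi_2$. A function $f$ as above would define this set by the $\Pi_2$ condition $\forall x\,(\Phi_e(x)\geq -f(e))$.

Part (a) requires a passage from entropy to complexity that does not lose $\log n$. It is provided by the next theorem.

\begin{theorem}\label{t:transfer}
Fix a family $\mathcal J$ of nonempty subsets of $\{1,\ldots,k\}$ and positive integers $\alpha_J$, $J\in\mathcal J$. For a $k$-tuple of strings $x$ and a natural number $n$, let
\[
D=2+\max_{J\in\mathcal J}|C(x_J)-\alpha_Jn|.
\]
Then there is a tuple of random variables $\xi=(\xi_1,\ldots,\xi_k)$ with finite range such that $|H(\xi_J)-C(x_J)|=O(\log D)$ for all $J\in\mathcal J$. The hidden constant does not depend on $x$ or $n$.
\end{theorem}

Consequently every valid linear entropy inequality in these terms, of Shannon type or not, holds for $x$ with error $O(\log D)$.

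\subsection{Proof techniques}

Theorem~\ref{t:transfer} sharpens the construction of~\cite{HRSV}, which takes a random element of a set of tuples similar to $x$ (see also~\cite{RSV}). We use the ``fat rows'' of the Kolmogorov--Levin argument, together with a device from the proof in~\cite{Zim}: an index written on a prescribed number of bits also communicates that number. In our case the length of the index reveals $n$.

The form $\Phi_e$ is the sum of a penalty and a multiple of one basic inequality. The penalty measures how far a tuple is from satisfying certain constraints. The basic inequality can be violated by about $\log q$ if two designated subtuples share $q$ bits, by cutting those bits at a random place. We design the constraints so that $q$ is at most a constant times the penalty when $W_e$ is finite, while penalty $1$ allows arbitrarily large $q$ when $W_e$ is infinite. Padding then forces every term of $\Phi_e$ to be near a multiple of a common number, which is the situation of Theorem~\ref{t:transfer}.

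The constraints describe a counter machine with a clock. Each tick multiplies the shared information by a large constant $\lambda$, whereas errors grow at a smaller exponential rate in the running time. If the clock ticks regularly, the initial shared information can therefore be no larger than a multiple of the penalty. Each new element of $W_e$ suspends the clock for a long time, during which a single faulty bit can stop all the parallel copies of the computation.

Several tools come from earlier work. Group actions are represented by the partial Dowling geometries of K\"uhne and Yashfe~\cite{KY}. Step (iii) in Lemma~\ref{l:shift} is a quantitative use of the three-line intersection principle employed by Yashfe~\cite{Yas}. Latin triples are used to equate sizes as in~\cite{Li}. Bounding an initial quantity by a multiple of the total violation of constraints that encode a computation is also the approach of~\cite{U1,U2}, and we do not claim it as new. We prove the version that we need. The additional ingredients here are the models with a single faulty bit and the passage to constant precision.

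\section{Preliminaries}

\subsection{Notation and background}

Logarithms are binary. We fix an optimal machine for $C$ and a computable encoding of tuples; see~\cite{SUV} for background. Random variables have finite range. A form can be evaluated on random variables by replacing $C$ with $H$. We use $H(A\mid B)$ and $I(A:B\mid Q)$ as abbreviations for the usual combinations of joint entropies. When such a combination is evaluated on strings, it is expanded first, so that only unconditional complexities occur.

A function on the subsets of a finite set of variables is \emph{almost entropic} if it is a limit of joint entropy functions. We denote such functions by $H$ as well. They satisfy the basic inequalities and form a closed convex cone~\cite{ZY}.

\begin{lemma}[Ahlswede--K\"orner]\label{l:ak}
Let $H$ be almost entropic and let $A_1,A_2,A_3$ be tuples of its variables. Then $H$ has an almost entropic extension by one variable $Q$ such that
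\[
H(Q)=I(A_1,A_2:A_3),\qquad I(Q:A_i)=I(A_i:A_3)\quad(i=1,2).
\]
\end{lemma}

The usual statement (\cite[Lemma 5]{MMRV}, \cite[Lemma 2]{Kac}) concerns $M$ independent copies of random variables. It gives a function $Q$ of $(A_1^M,A_2^M)$ with $H(A_J^M\mid Q)=M\,H(A_J\mid A_3)+o(M)$ for all nonempty $J\subseteq\{1,2\}$. Dividing by $M$ and taking convergent subsequences gives the version above.

\subsection{Systems of constraints}

A \emph{system} is a finite set of variables with a finite list of constraints on tuples of them. There are two kinds of constraints, each with a nonnegative \emph{defect}:
\begin{itemize}
\item ``$A$ is a function of $B$'', with defect $H(A\mid B)$;
\item ``$A_1,\ldots,A_r$ are independent'', with defect $\sum_iH(A_i)-H(A_1,\ldots,A_r)$.
\end{itemize}
The \emph{total defect} $F$ is the sum of all the defects. It is a form of Shannon type.

The phrase ``$A,B,Q$ is a \emph{Latin triple}'' stands for six constraints: any two of the three are independent, and each is a function of the other two. They imply
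\[
H(A)\leq H(A\mid Q)+F\leq H(B\mid Q)+2F\leq H(B)+2F.
\]
So, up to $O(F)$, the three have the same entropy, and each pair and the whole triple have twice that entropy.

A \emph{linear model} of dimension $n$ assigns to each variable a list of at most $n$ linear functions, over $\mathbb F_2$, of $n$ independent uniform bits. The entropy of a tuple is then its rank. A model may have nonzero defects.

\begin{proposition}\label{p:system}
From $e$ one can compute a system, with total defect $F$ and two designated tuples $X$ and $L$, such that:
\begin{itemize}
\item[(a)] If $W_e$ is finite, there is $\gamma$ such that $I(X:L)\leq\gamma F$ for all random variables.
\item[(b)] If $W_e$ is infinite, then for infinitely many $T$ there is a linear model with $F\leq1$ in which $X$ and $L$ both contain the same $q$ underlying bits, where $q\geq 2^T$ is a power of two. The model has dimension $2^{O(T)}$. The model and the positions of these bits are computable from $T$.
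\end{itemize}
\end{proposition}

We prove the proposition in Section~\ref{s:system}.

\section{From strings to random variables}

We prove Theorem~\ref{t:transfer}. Write $k_J=C(x_J)=\alpha_Jn+d_J$. Let $f$ be a positive integer, chosen below, and put
\[
\ell_J=\max(0,k_J-f),\qquad M=2^{\max_J\ell_J}.
\]
We build a table whose rows are $k$-tuples of strings, with repetitions allowed. A value is \emph{$J$-fat} once it occurs as the $J$-part of $M/2^{\ell_J}$ rows. Enumerate all tuples $y$ such that $C(y_J)\leq k_J$ for every $J\in\mathcal J$. When $y$ appears, append copies of $y$ for as long as the table has fewer than $M$ rows and no $y_J$ is $J$-fat. Thus no value ever occurs as a $J$-part more than $M/2^{\ell_J}$ times. The process is effective given $n$, $f$ and the numbers $d_J$.

Suppose that the table never reaches $M$ rows. Since $x$ is enumerated, $x_J$ becomes $J$-fat for some $J$. For this $J$ we have $\ell_J>0$, and fewer than $2^{\ell_J}$ values ever become $J$-fat. Describe $x_J$ by a self-delimiting encoding of $J$, $f$ and all the deviations $d_{J'}$, followed by the index of $x_J$ among the $J$-fat values in order of appearance. Write the index on exactly
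\[
\ell_J=\alpha_Jn+d_J-f
\]
bits. As $\alpha_J>0$, the decoder recovers $n$ from the length of the index, and can then run the process. Hence
\[
k_J\leq k_J-f+2\log f+O(\log D).
\]
This is false for $f=\lceil c\log D\rceil$ with a large enough constant $c$.

With this $f$, the table reaches $M$ rows. Let $\xi$ be a uniformly chosen row. Then $\xi_J$ has fewer than $2^{k_J+1}$ values, each of probability at most $2^{-\ell_J}$. Therefore $k_J-f\leq H(\xi_J)\leq k_J+1$. \qed

\section{Proof of the Main Theorem}

In this section hidden constants may depend on $e$.

\subsection{The form}

Take the system of Proposition~\ref{p:system}. Add two variables $U,U'$ and the constraints that $(U,U')$ is a function of $X$ and is a function of $L$. The total defect becomes
\[
F'=F+H(U,U'\mid X)+H(U,U'\mid L).
\]

Next we pad this system. Introduce a variable $Z$. To \emph{declare a tuple $Y$ full} means to introduce a new variable $Y^+$ and to require that $Y,Y^+,Z$ be a Latin triple. Replace every old constraint as follows, using new variables each time.
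\begin{itemize}
\item For ``$A_1,\ldots,A_r$ are independent'', introduce $S_1,\ldots,S_r$ and declare each of them full. Require that $A_i$ be a function of $S_i$ for each $i$, and that $S_1,\ldots,S_r$ be independent.
\item For ``$A$ is a function of $B$'', introduce $R,S,S'$ and declare $(B,R)$, $S$ and $S'$ full. Require that $A$ be a function of $(B,R)$, that $R$ be a function of $S$, that $(A,B)$ be a function of $S'$, and that $S,S'$ be independent.
\end{itemize}
Let $F^*$ be the total defect of the padded system, and define
\[
\Phi_e=F^*+5\,I(U:U'\mid Z).
\]
This form is of Shannon type and is computable from $e$.

For random variables we have $F'\leq F^*$. Indeed, an independence defect does not decrease when each $A_i$ is enlarged to $(A_i,S_i)$, so
\[
\sum_iH(A_i)-H(A_1,\ldots,A_r)\leq\sum_iH(S_i)-H(S_1,\ldots,S_r)+\sum_iH(A_i\mid S_i).
\]
For a constraint of the other kind,
\begin{align*}
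H(A\mid B)&\leq H(A\mid B,R)+I(A,B:R)\\
&\leq H(A\mid B,R)+I(S':S)+H(A,B\mid S')+H(R\mid S).
\end{align*}

\subsection{Constant error when $W_e$ is finite}

For all random variables, Proposition~\ref{p:system}(a) gives
\begin{equation}\label{e:small}
H(U,U')\leq I(X:L)+H(U,U'\mid X)+H(U,U'\mid L)\leq(\gamma+1)\Phi_e.
\end{equation}
Let $\mathcal J$ consist of the sets of variables that occur when $\Phi_e$ is expanded, before any cancellation. There are positive integers $\alpha_J$ and a constant $\gamma'>0$ such that, for all random variables $\xi$,
\begin{equation}\label{e:rigid}
|H(\xi_J)-\alpha_JH(Z)|\leq\gamma'\,\Phi_e(\xi)\qquad(J\in\mathcal J).
\end{equation}
To see this, we list the possible terms.
\begin{itemize}
\item In a Latin triple $Y,Y^+,Z$, each member has $\alpha=1$, while each pair and the whole triple have $\alpha=2$.
\item A full tuple together with a tuple required to be a function of it has $\alpha=1$.
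\item A group of $r$ full variables required to be independent has $\alpha=r$.
\item The tuples $(Z,U)$, $(Z,U')$ and $(Z,U,U')$ have $\alpha=1$, by~(\ref{e:small}).
\end{itemize}

Now let $x$ be any tuple of strings, and let $n$ be the complexity of its $Z$-component. Take $D$ and $\xi$ from Theorem~\ref{t:transfer}. Every entropy in~(\ref{e:rigid}) is within $O(\log D)$ of the corresponding complexity. Maximizing over $J$, we get
\[
D\leq\gamma'\,\Phi_e(x)+O(\log D).
\]
The quantity $D-O(\log D)$ is bounded from below for $D\geq2$. Hence so is $\Phi_e(x)$, which proves part (a).

\subsection{Logarithmic error when $W_e$ is infinite}

Take a model from Proposition~\ref{p:system}(b), and let $n$ be its dimension. For $0\leq s<q$, let $U$ be the first $s$ of the $q$ common bits and $U'$ the remaining ones. Then $F'=F\leq1$.

We extend the model to the padded system. To \emph{complete} a tuple, take a basis of its linear functions and append fresh independent bits until there are $n$ functions. Let $Z$ consist of $n$ fresh bits, and let $R$ consist of $n-\operatorname{rank}B$ fresh bits. Let $S_i$, $S$ and $S'$ be completions of $A_i$, $R$ and $(A,B)$, respectively. Every full tuple $Y$ now has rank $n$, and we let $Y^+$ be the bitwise sum of $Z$ and a basis of $Y$.

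The constraints ``$S_1,\ldots,S_r$ are independent'' and ``$A$ is a function of $(B,R)$'' have the same defects as the constraints they replace. All other defects vanish. So $F^*\leq1$ in this model. Since the bits of $U,U'$ already belong to $X$ and to $L$, all variables other than $U,U'$ can be chosen independently of $s$.

Let $M$ be the dimension of the extended model. By counting, there are $w\in\{0,1\}^M$ and $s<q$ with
\[
C(w,s\mid T)\geq M+\log q.
\]
Evaluate all variables at $w$, using this $s$. We obtain a tuple $x$ of strings of length $2^{O(T)}$.

If $\varphi$ is a linear map of rank $r$ computed from $T$ by a fixed algorithm, then
\begin{equation}\label{e:rank}
C(\varphi(w))=r\pm O(\log T),\qquad C(\varphi(w),s)=r+\log q\pm O(\log T).
\end{equation}
The upper bounds come from listing $T$, the values of a basis and, if needed, $s$. For the lower bounds, note that given $T$, the string $w$ is determined by $\varphi(w)$ and $M-r$ further bits. These bits, and the $\log q$ bits of $s$ if needed, can be appended to a program without a separator, because $T$ determines their number.

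Exactly four terms of $F^*$ involve $U,U'$, two for each of the two added constraints, and each has coefficient $+1$. By~(\ref{e:rank}), their complexities exceed their ranks by at most $\log q+O(\log T)$. Every other term is within $O(\log T)$ of its rank. Thus
\[
F^*(x)\leq4\log q+O(\log T).
\]
The pair $(Z,U)$ can be recovered from $T$ and the concatenation $ZU$, and likewise for $(Z,U')$. The triple $(Z,U,U')$ determines $n+q$ bits of $w$ and also $s$. Hence
\begin{align*}
C(Z,U)&\leq n+s+O(\log T),& C(Z,U,U')&\geq n+q+\log q-O(\log T),\\
C(Z,U')&\leq n+q-s+O(\log T),& C(Z)&\geq n-O(\log T).
\end{align*}
So the form $I(U:U'\mid Z)$ has value at most $-\log q+O(\log T)$ at $x$. Altogether,
\[
\Phi_e(x)\leq-\log q+O(\log T)\leq-T+O(\log T).
\]
The strings have length $2^{O(T)}$ and $T$ takes infinitely many values, so part (b) follows. \qed

\section{A system that simulates a counter machine}\label{s:system}

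It remains to prove Proposition~\ref{p:system}. The construction uses a power of two $\lambda$. It is an absolute constant, fixed in Section~\ref{s:finite}.

\subsection{The machine and its rules}

Our machine has counters $1,\ldots,d$ and a clock, all initially zero, and it starts in state $s_0$. Each state $s$ carries one of four instructions:
\begin{itemize}
\item \emph{increment}: add one to counter $a$ and go to $s'$;
\item \emph{test}: if counter $a$ is zero go to $s'$, otherwise decrement it and go to $s''$;
\item \emph{tick}: add one to the clock and go to $s'$;
\item \emph{merge}: go to $s'$.
\end{itemize}
From $e$ one can compute an ordinary counter machine that runs forever and enters a special state once for each element of $W_e$~\cite{Min}. Our machine simulates it. After each simulated instruction, it increments a counter holding a copy of the clock and then ticks. If the special state has just been entered and the clock now shows $T$, the machine makes a \emph{pause}. Without ticking, it computes $\lambda^{2T+1}+1$ by repeated multiplication, executes that many merges, and resumes the simulation.

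The clock is unbounded, so no configuration (including the clock) repeats. Up to the end of a pause at clock value $T$, all counters are at most $2^{O(T)}$. If $W_e$ is finite, the clock reaches $t$ within $3t+O(1)$ instructions.

Let $\Gamma$ be the direct product of $d+1$ infinite cyclic groups, generated by $z_0,z_1,\ldots,z_d$, and the free group on $b,\beta_0,\ldots,\beta_{\lambda-1}$. We write $z=z_0$. Let $|u|$ be the largest word length of the $d+2$ components of $u\in\Gamma$, and let $\Delta=\{g:|g|\leq1\}$. After $\tau$ instructions the machine is in a state $s_\tau$. Its clock and counters are the exponents of an element $p_\tau\in\langle z_0,\ldots,z_d\rangle$, and it has executed $\mu_\tau$ merges.

The \emph{predicates} are the states and the symbols $\Start$, $\Live$, $\Zero_a$, $\Pos_a$, $\Move$, $\Rest$, where $1\leq a\leq d$. A \emph{fact} is an expression $P[u]$, with $P$ a predicate and $u\in\Gamma$ its \emph{position}. We have the general rules
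\[
\begin{array}{ll}
\Start[b]\Leftarrow\Start[1],\quad s_0[1]\Leftarrow\Start[1],& \Zero_a[1]\Leftarrow\Start[1],\\[2pt]
\Zero_a[g]\Leftarrow\Zero_a[1],\quad \Pos_a[g]\Leftarrow\Pos_a[1]\quad&(g=z_c^{\pm1},\ 0\leq c\leq d,\ c\neq a),\\[2pt]
\Live[1]\Leftarrow s[1]&(s\mbox{ any state}),\\[2pt]
\Live[g]\Leftarrow\Live[1]&(g=z_1^{\pm1},\ldots,z_d^{\pm1},\beta_0,\ldots,\beta_{\lambda-1}),
\end{array}
\]
and, for each state $s$, the rules of its instruction:
\[
\begin{array}{ll}
\mbox{increment:}\quad&s'[z_a]\Leftarrow s[1],\qquad \Pos_a[z_a]\Leftarrow s[1];\\[2pt]
\mbox{test:}&s'[1]\Leftarrow s[1]\wedge\Zero_a[1],\qquad s''[z_a^{-1}]\Leftarrow s[1]\wedge\Pos_a[1];\\[2pt]
\mbox{tick:}&s'[z]\Leftarrow s[1];\\[2pt]
\mbox{merge:}&s'[1]\Leftarrow s[1]\wedge s[b].
\end{array}
\]
To \emph{shift} by $u$ is to multiply all positions on the right by $u$. A \emph{derivation} uses shifted rules and the single axiom $\Start[1]$, which has depth $0$. In a derivation of depth $\delta$, all positions and all shifts have norm at most $\delta$.

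The powers of $b$ index parallel copies of the computation. A copy survives a merge only if the next copy is also present.

\begin{lemma}\label{l:depth}
If the clock shows $t$ after $\tau$ instructions, then $\Live[z^t]$ has a derivation of depth at most $3\tau+2$.
\end{lemma}

\begin{proof}
We show by induction on $\sigma\leq\tau$ that $s_\sigma[p_\sigma b^i]$ has a derivation of depth at most $\tau+1+\sigma$ for $0\leq i\leq\tau-\mu_\sigma$. For $\sigma=0$, derive $\Start[b^i]$ and then $s_0[b^i]$.

For the inductive step, it suffices to check that the second premise of the relevant rule, if there is one, also has depth at most $\tau+1+\sigma$. For a merge this is the induction hypothesis for $i+1$. Suppose that counter $a$ is tested. If it is zero, derive $\Zero_a[b^i]$ and move this fact to $p_\sigma b^i$ in at most $\sigma$ steps. If it is positive, some instruction number $\rho\leq\sigma$ incremented it to its present value. That instruction gives $\Pos_a[p_\rho b^i]$ at depth at most $\tau+1+\rho$. At most $\sigma-\rho$ steps in the other coordinates move this fact to $p_\sigma b^i$.

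Finally, from $s_\tau[p_\tau]$ derive $\Live[p_\tau]$, and bring the counter coordinates to zero in at most $\tau$ steps. \qed
\end{proof}

\subsection{The system}

Below, $i,j,k$ denote distinct elements of $\{1,2,3\}$. The variables are $V_i$, $E_{ij}^g$ and $P_i[g]$, for $g\in\Delta$ and all predicates $P$. The symbols $E_{ij}^g$ and $E_{ji}^{g^{-1}}$ denote the same variable. We abbreviate $P_1[g]$ to $P[g]$. The designated tuples are
\[
X=(\Move[1],\Rest[1]),\qquad L=\Live[1].
\]
The constraints are the following.
\begin{itemize}
\item[(C1)] $V_1,V_2,V_3$ are independent. Each $V_i,V_j,E_{ij}^g$ is a Latin triple. If $g,g',gg'\in\Delta$, then $E_{ik}^{gg'}$ is a function of $(E_{ij}^g,E_{jk}^{g'})$.
\item[(C2)] Each $P_i[u]$ is a function of $V_i$. If $u,g,ug\in\Delta$, then $P_j[ug]$ is a function of $(P_i[u],E_{ij}^g)$.
\item[(C3)] In each unshifted rule, the conclusion is a function of the premises.
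\item[(C4)] $\Move[1]$ is a function of $\Start[1]$. The variables $\Rest[1]$ and $\Start[1]$ are independent. The $\lambda$ variables $\Move[z\beta_0],\ldots,\Move[z\beta_{\lambda-1}]$ are independent, and their tuple is a function of $X$.
\end{itemize}

The first two groups of constraints allow us to extend the predicates to all positions.

\begin{lemma}\label{l:shift}
There is an absolute constant $\kappa\geq2$, independent of $\lambda$ and of the machine, with the following property. Take random variables for the system, with total defect $F$. Their entropy function extends to variables $P[u]$ for all $u\in\Gamma$, so that every finite restriction is almost entropic and, for every $r\geq1$, the following holds. If a tuple of at most three such variables has positions of norm at most $r$, then shifting it by an element of norm at most $r$ changes its entropy by at most $\kappa^rF$.
\end{lemma}

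\begin{proof}
For $E=E_{ij}^g$, say that \emph{$A\to B$ along $E$ with error $\eta$} if
\[
H(A\mid V_i),\quad H(B\mid V_j),\quad H(B\mid A,E),\quad H(A\mid B,E)
\]
are all at most $\eta$. We first establish three properties of this relation. In each, the hypotheses have error $\eta\geq F$, and the conclusions have error at most an absolute constant times $\eta$. The signs $\approx$, $\lesssim$, $\gtrsim$ hide errors of this size. Put $\nu=H(V_1)$. By (C1), every $V_i$ and every $E_{ij}^g$ has entropy $\approx\nu$.

\smallskip
(i) \emph{If $A$ and $B$ are tuples of at most three variables, and $A\to B$ componentwise along $E$, then $H(A)\approx H(B)$.}

Since $E$ is nearly independent of $V_i$ and of $V_j$, we have
\[
H(A)\approx H(A\mid E)\approx H(A,B\mid E)\approx H(B\mid E)\approx H(B).
\]

In (ii) and (iii), let $E=E_{ij}^g$, $E'=E_{jk}^{g'}$ and $E''=E_{ik}^{gg'}$, where $g,g',gg'\in\Delta$.

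\smallskip
(ii) \emph{If $A\to B$ along $E$ and $B\to Q$ along $E'$, then $A\to Q$ along $E''$.}

By (C1), $H(E,E',E'')\lesssim2\nu$, $H(V_i,V_k,E'')\approx2\nu$ and $H(V_i,V_k,E,E',E'')\approx3\nu$. Hence $I(V_i,V_k:E,E'\mid E'')\approx0$. Since $H(Q\mid A,E,E')\approx0$,
\[
H(Q\mid A,E'')\lesssim I(A,Q:E,E'\mid E'')\lesssim I(V_i,V_k:E,E'\mid E'')\approx0.
\]
The bound on $H(A\mid Q,E'')$ is symmetric.

\smallskip
(iii) \emph{If $A\to B$ along $E$, then some almost entropic extension contains a variable $Q$ with $B\to Q$ along $E'$.}

Let $h=H(A)\approx H(B)$, and put $A_1=V_k$, $A_2=(B,E')$, $A_3=(A,E'')$. Then
\begin{gather*}
H(A_2)\approx H(A_3)\approx\nu+h,\qquad H(A_1,A_2)\approx H(A_1,A_3)\approx2\nu,\\
H(A_1,A_2,A_3)\approx3\nu,\qquad H(A_2,A_3)\lesssim H(A,E,E')\lesssim2\nu+h.
\end{gather*}
Lemma~\ref{l:ak} therefore gives $Q$ with $H(Q)\approx h$, $I(Q:V_k)\approx h$ and $I(Q:B,E')\gtrsim h$. So $H(Q\mid V_k)\approx0$ and $H(Q\mid B,E')\approx0$. As $E'$ is nearly independent of $V_k$, we have $H(Q,E')\approx\nu+h\approx H(B,Q,E')$. Thus $H(B\mid Q,E')\approx0$.

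\smallskip
For triples of variables, write $\mathbf A\stackrel{g}{\to}\mathbf B$ if $A_i\to B_j$ along $E_{ij}^g$ for all $i\neq j$. Reversing such an arrow inverts $g$. By (ii), applied through the third index, arrows labelled $g$ and $g'$ compose whenever $gg'\in\Delta$. Also, if $\mathbf A\stackrel{1}{\to}\mathbf A$ and $g\in\Delta$, we can adjoin $\mathbf B$ with $\mathbf A\stackrel{g}{\to}\mathbf B$. Namely, for each $k$, apply (iii) to $A_i\to A_j$ to obtain $B_k$ with $A_j\to B_k$ along $E_{jk}^g$. Then (ii) gives $A_i\to B_k$ along $E_{ik}^g$.

Call $u,v\in\Gamma$ \emph{adjacent} if $u^{-1}v\in\Delta$. By induction on $r$, we construct triples $\mathbf P[u]$ for $|u|\leq r$ such that, for adjacent $u,v$ in this ball, there is an arrow from $\mathbf P[u]$ to $\mathbf P[v]$ with label $u^{-1}v$ and error $c^{r-1}F$. Here $c\geq2$ is an absolute constant. For $r=1$ this is (C2).

For $|u|\leq r+1$, obtain $\bar u$ by deleting the last letter of every component of length $r+1$. If $|u|=r+1$, adjoin $\mathbf P[u]$ with an arrow from $\mathbf P[\bar u]$ labelled $\bar u^{-1}u$. Extensions leave all earlier entropies unchanged, so errors do not accumulate over different $u$ or $P$. If $u,v$ are adjacent and have norm at most $r+1$, then $u,v,\bar u,\bar v$ are pairwise adjacent. Indeed, in each factor of $\Gamma$ their components lie on a single edge of the Cayley tree. So we may compose
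\[
\mathbf P[u]\to\mathbf P[\bar u]\to\mathbf P[\bar v]\to\mathbf P[v].
\]
This multiplies the error by an absolute constant, and completes the induction.

Finally, for $g\in\Delta$ we have $P_1[u]\to P_2[ug]\to P_1[ug]$ along $E_{12}^g$ and $E_{21}^1$. A shift of norm at most $r$ is a product of at most $r$ shifts from $\Delta$, and the positions in our tuple stay in the ball of radius $2r$. By (i), the entropy changes by $O(rc^{2r})F$, with an absolute constant. This is at most $\kappa^rF$ for a suitable $\kappa$. \qed
\end{proof}

\subsection{The bound when $W_e$ is finite}\label{s:finite}

Put $\theta=(2\kappa)^9$, and fix a power of two $\lambda\geq2\theta$. This choice is not circular, because $\kappa$ does not depend on $\lambda$.

Take any random variables for the system and extend them by Lemma~\ref{l:shift}. By (C3), a rule shifted by an element of norm at most $r$, where $r\geq1$, satisfies
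\begin{equation}\label{e:rule}
H(\mbox{conclusion}\mid\mbox{premises})\leq3\kappa^rF.
\end{equation}
A derivation of depth $\delta$ contains fewer than $2^\delta$ applications of rules. So its conclusion has entropy at most $3(2\kappa)^\delta F$ given $\Start[1]$. Write $L_t=\Live[z^t]$. Since $W_e$ is finite, Lemma~\ref{l:depth} gives a derivation of $L_t$ of depth at most $9t+O(1)$. Therefore
\begin{equation}\label{e:live}
H(L_t\mid\Start[1])=O(\theta^tF).
\end{equation}
In this subsection hidden constants depend on $e$, but not on $t$ or on the distribution.

Let $I_t=I(X:L_t)$. By the chain rule, (C4) and~(\ref{e:live}),
\begin{align*}
I_t&\leq I(\Move[1]:L_t)+I(\Rest[1]:L_t,\Move[1])\\
&\leq I(\Move[1]:L_t)+I(\Rest[1]:\Start[1])+H(L_t,\Move[1]\mid\Start[1])\\
&\leq I(\Move[1]:L_t)+O(\theta^tF).
\end{align*}
Fix $0\leq i<\lambda$ and shift the pair $(\Move[1],L_t)$ by $z\beta_i$. It becomes the pair $(\Move[z\beta_i],\Live[\beta_iz^{t+1}])$, and its mutual information changes by at most $3\kappa^{t+1}F$. By~(\ref{e:rule}), $H(\Live[\beta_iz^{t+1}]\mid L_{t+1})\leq3\kappa^{t+1}F$. Hence
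\[
I_t\leq I(\Move[z\beta_i]:L_{t+1})+O(\theta^tF).
\]
The last two constraints of (C4) give
\[
\sum_{i<\lambda}I(\Move[z\beta_i]:L_{t+1})\leq I\big((\Move[z\beta_i])_{i<\lambda}:L_{t+1}\big)+F\leq I_{t+1}+2F.
\]
Averaging over $i$, we obtain $I_t\leq I_{t+1}/\lambda+O(\theta^tF)$. We iterate this bound and use $I_t\leq H(X)$:
\[
I(X:L)=I_0\leq\lambda^{-t}H(X)+O(F)\sum_{j<t}(\theta/\lambda)^j.
\]
The sum is at most $2$. Letting $t\to\infty$ proves Proposition~\ref{p:system}(a).

\subsection{The models when $W_e$ is infinite}

Let $T$ be the clock value at a pause, and suppose that this pause ends after instruction $\tau^*$. There are infinitely many such $T$. Put $m=\lambda^{2T+1}+1$. Let $N=2^{O(T)}$ be the least integer that exceeds $T+1$ and all counter values up to time $\tau^*$. Define
\[
\Omega=\ZZ_N^{d+1}\times\ZZ_m,
\]
with the first $d+1$ coordinates numbered $0,\ldots,d$. For $\tau\leq\tau^*$ we regard $p_\tau$ as an element of $\ZZ_N^{d+1}$.

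The group $\Gamma$ acts on $\Omega$ on the right. The generator $z_a$ subtracts $1$ from coordinate $a$. On the last coordinate, $b$ acts by $y\mapsto y-1$ and $\beta_i$ by $y\mapsto\lambda y+i$. The latter map is a permutation because $\lambda$ is coprime to $m$.

The underlying bits are $v_i(\omega)$, for $i=1,2,3$ and $\omega\in\Omega$. Given a set $\Omega_P\subseteq\Omega$ for each predicate, put
\[
V_i=(v_i(\omega))_{\omega\in\Omega},\quad E_{ij}^g=(v_i(\omega)+v_j(\omega g))_{\omega\in\Omega},\quad P_i[u]=(v_i(\omega))_{\omega\in\Omega_Pu}.
\]
The formulas for $E_{ij}^g$ and $E_{ji}^{g^{-1}}$ list the same bits, and we use the order given by $i<j$. For any choice of the sets, (C1) and (C2) have defect zero.

For the predicates that occur in rules, we specify the complements $G_P=\Omega\setminus\Omega_P$. The defect of a rule $P[g]\Leftarrow P'[g']\wedge P''[g'']$ is then
\[
|(G_{P'}g'\cap G_{P''}g'')\setminus G_Pg|,
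\]
and similarly for one premise. Note that $\omega\in G_Pz_a$ means that adding $1$ to coordinate $a$ of $\omega$ gives a point of $G_P$, and likewise for $b$. So the defect counts the failures of the sets $G_P$ to be closed under the rule. Let
\begin{gather*}
G_{\Start}=\{0\}\times\ZZ_m,\qquad G_{\Live}=\{\omega:0\leq\omega_0\leq T\},\\
G_{\Zero_a}=\{\omega:\omega_a=0\},\qquad G_{\Pos_a}=\{\omega:\omega_a\neq0\},\\
G_s=\bigcup_{\tau\leq\tau^*,\ s_\tau=s}\{p_\tau\}\times Y_\tau,\qquad\mbox{where }Y_\tau=\ZZ_m\setminus\{0,-1,\ldots,-\mu_\tau\}.
\end{gather*}
Thus copy $0$ of the computation is missing at the start, and each merge removes one more copy until none is left. Since $\mu_{\tau^*}\geq m$, the set $Y_{\tau^*}$ is empty.

The rule $s_0[1]\Leftarrow\Start[1]$ can fail only at the point $(0,0)$. The other general rules hold by inspection, because the clock is at most $T$ up to time $\tau^*$.

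For the instruction rules, take a point of $G_s$. It has the form $(p_\tau,y)$ with $s_\tau=s$ and $y\in Y_\tau$. Here $\tau<\tau^*$, and $\tau$ is determined by $s$ and $p_\tau$ because configurations do not repeat. No counter reaches $N$, so tests are evaluated correctly modulo $N$ and an incremented counter is nonzero. If the instruction is not a merge, then $Y_{\tau+1}=Y_\tau$, and the conclusions of its applicable rules hold. For a merge, the two premises say that $y,y+1\in Y_\tau$, which gives $y\in Y_{\tau+1}$. So the total defect of (C3) is at most $1$.

To satisfy (C4), define for $0\leq t\leq T+1$
\[
B_t=\{((t,0,\ldots,0),y):0\leq y<\lambda^{2T+1-t}\},
\]
and let $\Omega_{\Rest}=B_0$ and $\Omega_{\Move}=B_1\cup\cdots\cup B_{T+1}$. Then $\Omega_{\Move}$ is contained in $\Omega_{\Start}$, and $\Omega_{\Rest}$ is disjoint from it. For $t\geq1$, the $\lambda$ sets $B_tz\beta_i$ partition $B_{t-1}$. Hence (C4) has defect zero, and $F\leq1$.

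The set $B_{T+1}$ lies in both $\Omega_{\Move}$ and $\Omega_{\Live}$. So $X$ and $L$ share the $q=\lambda^T$ bits $v_1(\omega)$ with $\omega\in B_{T+1}$. The model is computable from $T$ and has dimension $3|\Omega|=2^{O(T)}$. This proves Proposition~\ref{p:system}(b). \qed

\section{Final remarks}

The basic inequalities hold for unconditional prefix-free complexity with constant error~\cite{SUV}. So every $\Phi_e$ is nonnegative for entropy and bounded from below for prefix-free complexity. The hardness in the Main Theorem comes entirely from the logarithmic difference between plain and prefix-free complexity.

When $F=0$, the argument of Section~\ref{s:finite} needs no bound on the depth of derivations. Thus the implication $F=0\Rightarrow I(X:L)=0$ holds for every $e$. It follows from an inequality $I(X:L)\leq\gamma F$ exactly when $W_e$ is finite. Consequently it is $\Pi_2$-hard to recognize whether a valid conditional inequality is essentially conditional in the sense of Kaced and Romashchenko~\cite{KR}.

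We leave two questions open. The set of forms that are bounded from below is in $\Sigma_3$ by its definition, and we do not know whether it is in $\Sigma_2$. We also do not know whether it remains $\Sigma_2$-hard for some fixed number of strings.

\end{document}
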